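# PROXIMAL OPTIMALITY CONDITIONS OF BOUNDED RANK FOR OPTIMIZATION PROBLEMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye proved that a local solution of a problem with complementarity constraints has a proximal multiplier under calmness and a partial linear independence condition. We remove the independence condition and replace the complementarity set by an arbitrary closed set, keeping smooth data and calmness. If independence fails by $\delta$ dimensions, there is a multiplier in a cone $N^\delta$ defined by proximal inequalities of rank $\delta$, and it can be chosen complementary to any prescribed critical vector. These cones increase with $\delta$ and lie in the Mordukhovich cone, and $\delta=0$ gives Ye's theorem. For every closed set and every $\delta$, no smaller closed set works in this statement. We compute $N^\delta$ for semidefinite complementarity. There the numbers $p$ and $r$ of negative eigenvalues of the two biactive multipliers satisfy $p(p+1)+r(r+1)\le 2\delta$.

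**Key words.** complementarity constraints, optimality conditions, proximal normal cones, semidefinite programming, bilevel programming problems

**AMS subject classifications.** 49J53, 90C22, 90C33, 90C46

## 1. Introduction.

This paper concerns first-order optimality conditions for the problem

$$\text{(P)}\qquad \min\ f(z)\quad\text{s.t.}\quad h(z)\in\Theta,\quad F(z)\in D,$$

where $f:R^n\to R$, $h:R^n\to R^l$, $F:R^n\to R^m$ are continuously differentiable, $\Theta$ is closed and convex, and $D$ is closed. The case of main interest is the *complementarity set*

$$D(C):=\{(a,b)\in C\times C^*:\langle a,b\rangle=0\}$$

of a closed convex cone $C$ with dual cone $C^*$. For $C=R^q_+$, (P) is the optimization problem with complementarity constraints (OPCC).

Ye [19, Theorem 3.2] showed that a local solution of (OPCC) has a multiplier in the proximal normal cone to $D(R^q_+)$. This property is now called strong stationarity, or S-stationarity. The theorem makes two assumptions: two complementary pieces of the problem are calm, and every linear dependence among the active gradients has zero coefficients on the biactive constraints. Under calmness of (P) alone, one obtains a multiplier in the larger Mordukhovich cone, which is M-stationarity; see [20].

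One line of later work gives other assumptions for S-stationarity. For (OPCC) these include the sign conditions of Pang and Fukushima [12] and of Benko and Gfrerer [2], and the Guignard condition [5]. Gfrerer and Outrata [8] treat arbitrary closed sets under metric subregularity and nondegeneracy. For semidefinite and second-order cones, S- and M-stationarity are developed in [4, 17, 21], and linear independence conditions remain in use in recent algorithmic work [11].

A second line drops independence and refines M-stationarity. For polyhedral problems there are extended and strong M-stationarity [6] and the conditions in [2, 10, 18]. For nonpolyhedral sets there are $\mathcal Q$-stationarity [2] and linearized M-stationarity [7]. The closest result to ours is Gfrerer's strong M-stationarity for (OPCC) [6]. When a working set exists, it implicitly bounds the number of pairs violating the S-stationarity signs by the rank deficiency of the active gradients. For nonpolyhedral sets we know of no published result relating the amount of dependence to the strength of the multiplier rule.

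We establish such a relation for every closed set $D$. Let $\delta$ be the number of dimensions by which Ye's independence condition fails. We define cones

$$\hat N_D=N^0_D\subseteq N^1_D\subseteq N^2_D\subseteq\cdots\subseteq N_D$$

between the regular and the Mordukhovich normal cone, and prove the following.

* Under calmness, which is needed only on a suitable part of $D$, there is a multiplier in $N^\delta_D$ complementary to any prescribed critical vector (Theorem 3.2). This contains Ye's theorem, including its two-piece assumption.
* $N_D^\delta$ is the smallest closed set for which this statement holds (Theorem 3.3).
* For semidefinite complementarity, $N^\delta_D$ is described exactly by the index of an explicit quadratic form (Proposition 2.7). For a single semidefinite constraint, S-stationarity therefore fails in at most $2\sqrt\delta$ eigenvalues, whatever the size of the matrices (Corollary 3.5).

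Example 3.1 gives a nonoptimal point that is M-stationary, also in the linearized sense, and is rejected by the new rule. The sign conditions of [2, 12] can give S-stationarity in particular problems with $\delta>0$, and they are not superseded.

Three known ideas enter the proofs. The first is Rockafellar's link between proximal subgradients of value functions and augmented Lagrangians [14]. The second is the selection of a multiplier by a max–min norm problem, as in Harder [9]. The third is the extreme point argument behind the Barvinok–Pataki rank bound [1, 13].

Section 2 introduces and computes the cones $N^k_D$. Section 3 proves the optimality conditions and applies them to a bilevel program with a semidefinite lower level.

## 2. Preliminaries.

Norms are Euclidean, matrices carry the trace inner product, and $d(\cdot,S)$ is the distance to $S$. Our notation follows [15]; the symbol $\hat N$ has a different meaning in [19].

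DEFINITION 2.1. *Let $\bar w\in D$. The tangent cone $T_D(\bar w)$ consists of the limits of $(w_j-\bar w)/t_j$ with $w_j\in D$ and $t_j\downarrow0$. Its polar $\hat N_D(\bar w)$ is the regular normal cone. A vector $\xi$ is a proximal normal if $\langle\xi,w-\bar w\rangle\le M|w-\bar w|^2$ on $D$ for some $M$. The Mordukhovich cone $N_D(\bar w)$ consists of the limits of proximal, or equivalently regular, normals at points tending to $\bar w$.*

We now restrict the rank of the quadratic term in the proximal inequality.

DEFINITION 2.2. *Let $T\subseteq R^m$ be a closed cone and $k\ge0$ an integer. A vector $\xi$ is a rank-$k$ normal of $T$ if there exist a linear map $W:R^m\to R^k$, a vector $y\in R^k$, and a sequence $v_j\in T$ such that*

$$\langle\xi,v\rangle\le|Wv-y|^2\quad\forall v\in T,\qquad Wv_j\to y,\qquad\langle\xi,v_j\rangle\to0.\tag{2.1}$$

*The closure of the set of rank-$k$ normals is $N^k(T)$, and $N^k_D(\bar w):=N^k(T_D(\bar w))$.*

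The basic case is that of a point $v\in T$ with

$$\langle\xi,v'-v\rangle\le|W(v'-v)|^2\quad\forall v'\in T.\tag{2.2}$$

Taking $v'=(1\pm t)v$ gives $\langle\xi,v\rangle=0$, so (2.1) holds with $y=Wv$ and $v_j=v$. Note also that adding an element of $T^\perp$ to $\xi$ does not affect (2.1).

PROPOSITION 2.3. (a) *Let $T=T_D(\bar w)$. The cones $N^k(T)$ increase with $k$, $N^0(T)=\hat N_D(\bar w)$, and $N^k(T)=N_T(0)\subseteq N_D(\bar w)$ for $k\ge m$.*

(b) *Let $T=\mathcal L+T_0$, where $\mathcal L$ is a subspace and $T_0$ is a closed cone in a subspace $E\perp\mathcal L$. Then $\xi$ is a rank-$k$ normal of $T$ if and only if $\xi\perp\mathcal L$ and the projection of $\xi$ onto $E$ is a rank-$k$ normal of $T_0$. The same holds for membership in $N^k$.*

*Proof.* (a) The first two claims are immediate. Let (2.1) hold and put

$$\varphi(v):=2|Wv-y|^2-\langle\xi,v\rangle.\tag{2.3}$$

Then $\varphi(v)\ge|Wv-y|^2$ on $T$ and $\inf_T\varphi=0$. Let $v_\epsilon$ minimize $\varphi(v)+\epsilon(1+|v|^2)^{1/2}$ over $T$. As $\epsilon\downarrow0$ we have $\varphi(v_\epsilon)\to0$, and hence $Wv_\epsilon\to y$. By optimality, and because $T$ is a cone,

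$$\xi-4W^\top(Wv_\epsilon-y)+O(\epsilon)\in\hat N_T(v_\epsilon)\subseteq N_T(0).$$

Thus $N^k(T)\subseteq N_T(0)$. For $k\ge m$ the reverse inclusion holds because every proximal normal to $T$ satisfies (2.2). Finally, $N_T(0)\subseteq N_D(\bar w)$ by [15, Proposition 6.27].

(b) For sufficiency, compose $W$ with the projection onto $E$. For necessity, insert $v_j+tu$ with $u\in\mathcal L$ into (2.1). In the limit, $t\langle\xi,u\rangle\le t^2|Wu|^2$ for all $t$, so $\xi\perp\mathcal L$. Let $Q$ be the projection onto $(W\mathcal L)^\perp$. Minimizing the right side of the inequality in (2.1) along $\mathcal L$ shows that (2.1) holds on $T_0$ with $QW$, $Qy$, and the $E$-components of the $v_j$. □

The next proposition will produce the multiplier.

PROPOSITION 2.4. *Let $T$ be a closed cone and $P$ a nonempty compact convex set of dimension at most $k$ such that*

$$\min_{\xi\in P}\langle\xi,v\rangle\le0\quad\forall v\in T.\tag{2.4}$$

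*Let $v_j\in T$ be such that $\ell(\xi):=\lim_j\langle\xi,v_j\rangle$ exists in $[0,\infty)$ for every $\xi\in P$. Then some $\xi\in P\cap N^k(T)$ satisfies $\ell(\xi)=0$.*

*Proof.* We may assume $k=\dim P$. Write $P=\xi_0+W^\top\mathcal P$, where $\xi_0\in P$, the rows of $W$ form a basis of $\operatorname{span}(P-P)$, and $\mathcal P\subset R^k$ is compact and convex. Put

$$Z:=\operatorname{cl}\{(\langle\xi_0,v\rangle,Wv):v\in T\},\qquad\pi(y):=\min_{p\in\mathcal P}\langle p,y\rangle.$$

Then $Z$ is a closed cone, and $s+\pi(y)\le0$ on $Z$ by (2.4). The rows of $W$ lie in $\operatorname{span}P$, so $(\langle\xi_0,v_j\rangle,Wv_j)$ converges to some $(\bar s,\bar y)\in Z$. Since $\ell(\xi_0+W^\top p)=\bar s+\langle p,\bar y\rangle\ge0$ on $\mathcal P$, we have $\bar s+\pi(\bar y)=0$.

For $\epsilon>0$ let

$$\pi_\epsilon(y):=\min_{p\in\mathcal P}\{\langle p,y\rangle+\tfrac\epsilon2|p|^2\}.$$

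The gradient of $\pi_\epsilon$ is the minimizing $p$, namely the projection of $-y/\epsilon$ onto $\mathcal P$, and so it is Lipschitz. Also $\pi\le\pi_\epsilon\le\pi+\kappa\epsilon$ for a constant $\kappa$. Consider

$$G(s,y):=s+\pi_\epsilon(y)-|y-\bar y|^2.$$

On $Z$ we have $G\le\kappa\epsilon-|y-\bar y|^2$, while $G(\bar s,\bar y)\ge0$. On $Z\cap\{G\ge0\}$, therefore, $|y-\bar y|^2\le\kappa\epsilon$ and $-\pi_\epsilon(y)\le s\le-\pi(y)$. This set is compact, so $G$ has a maximizer $(s_\epsilon,y_\epsilon)$ over $Z$, and $y_\epsilon\to\bar y$.

Put $p_\epsilon:=\nabla\pi_\epsilon(y_\epsilon)\in\mathcal P$ and $q_\epsilon:=p_\epsilon-2(y_\epsilon-\bar y)$. Since $\nabla G$ is Lipschitz, maximality gives $M_\epsilon>0$ with

$$s-s_\epsilon+\langle q_\epsilon,y-y_\epsilon\rangle\le M_\epsilon|y-y_\epsilon|^2\quad\forall(s,y)\in Z.$$

Inserting $(1\pm t)(s_\epsilon,y_\epsilon)$ yields $s_\epsilon+\langle q_\epsilon,y_\epsilon\rangle=0$. Hence $\xi_\epsilon:=\xi_0+W^\top q_\epsilon$ satisfies $\langle\xi_\epsilon,v\rangle\le M_\epsilon|Wv-y_\epsilon|^2$ on $T$. The sequence required in (2.1) exists because $(s_\epsilon,y_\epsilon)\in Z$. So $\xi_\epsilon$ is a rank-$k$ normal.

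Along a subsequence, $p_\epsilon\to\bar p\in\mathcal P$, and $\xi_\epsilon\to\xi:=\xi_0+W^\top\bar p\in P\cap N^k(T)$. From $\langle p_\epsilon,y_\epsilon\rangle\le\pi_\epsilon(y_\epsilon)$ we get $\langle\bar p,\bar y\rangle=\pi(\bar y)$, that is, $\ell(\xi)=0$. □

We turn to complementarity sets. For a point $v$ of a pointed closed convex cone, let $\mathcal F(v)$ be the smallest face containing $v$; thus $v\in\operatorname{ri}\mathcal F(v)$. The following fact is classical (cf. [1, 13]).

PROPOSITION 2.5. *For every linear map $M$ there exists $v'\in\mathcal F(v)$ such that $Mv'=Mv$ and $M$ is injective on $\operatorname{span}\mathcal F(v')$.*

*Proof.* The closed convex set $\{x\in\mathcal F(v):Mx=Mv\}$ contains no line, so it has an extreme point $v'$. If $u\in\operatorname{span}\mathcal F(v')\cap\ker M$, then $v'\pm tu$ belongs to this set for small $t$. Hence $u=0$. □

Let $C$ be a proper cone, that is, closed, convex, pointed, and with nonempty interior. For $v=(a,b)\in D(C)$ we take $\mathcal F(v)$ in $C\times C^*$. Then $\mathcal F(v)\subseteq D(C)$. Indeed, if $(a',b')\in\mathcal F(v)$, then $v-t(a',b')\in C\times C^*$ for some $t>0$, whence $0\le t^2\langle a',b'\rangle\le\langle a,b\rangle=0$.

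PROPOSITION 2.6. *Let $C$ be proper and $T=D(C)$. Every element of $N^k(T)$ is a limit of vectors satisfying* (2.2) *for some $v\in T$ and some map $W$ into $R^k$ that is injective on $\operatorname{span}\mathcal F(v)$. In particular, it is a limit of proximal normals at points with $\dim\mathcal F(v)\le k$.*

*Proof.* Let $\xi$ satisfy (2.1) and fix $\theta_0\in\operatorname{int}(C^*\times C)$. With $\varphi$ from (2.3), the function $\varphi+\epsilon\langle\theta_0,\cdot\rangle$ is coercive on $T$. Its minimizers $v_\epsilon$ satisfy $Wv_\epsilon\to y$, as before. Therefore $\xi_\epsilon:=\xi-\epsilon\theta_0-4W^\top(Wv_\epsilon-y)$ tends to $\xi$. Expanding the square gives

$$\langle\xi_\epsilon,v'-v_\epsilon\rangle\le2|W(v'-v_\epsilon)|^2\quad\forall v'\in T.$$

Since $v_\epsilon\in\operatorname{ri}\mathcal F(v_\epsilon)\subseteq T$, it follows that $\xi_\epsilon\perp\mathcal F(v_\epsilon)$. The inequality is thus unchanged when $v_\epsilon$ is replaced by the point given by Proposition 2.5 with $M=W$. □

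Now let $\mathbb S$ be the space of symmetric matrices with fixed diagonal blocks of sizes $n_i$, and let $\mathbb S_+$ be its positive semidefinite cone. Blocks of size one give the orthant. We write $n_-(U)$ for the number of negative eigenvalues of $U$, and $\tau(r):=r(r+1)/2$.

Let $T=D(\mathbb S_+)$ and $v=(X,Y)\in T$. Diagonalize $X$ and $Y$ simultaneously within each block. Label the indices by $+$, $-$, or $0$ according as $X$ is positive, $Y$ is positive, or both vanish. The map $(X,Y)\mapsto X-Y$ takes $T$ bijectively onto $\mathbb S$. Its inverse is the Lipschitz map $M\mapsto(M_+,M_+-M)$, where $M_+$ is the projection onto $\mathbb S_+$. The directional derivative of this projection [16] gives the known description of $T_T(v)$ as the set of $(X',Y')$ with

$$\begin{gathered}X'_{--}=0,\quad X'_{0-}=0,\quad Y'_{++}=0,\quad Y'_{+0}=0,\\ X_{++}Y'_{+-}+X'_{+-}Y_{--}=0,\qquad0\preceq X'_{00}\perp Y'_{00}\succeq0.\end{gathered}\tag{2.5}$$

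Let $r_i$ and $s_i$ be the ranks of the blocks of $X$ and $Y$, so that $\dim\mathcal F(v)=\sum_i(\tau(r_i)+\tau(s_i))$. The pairs in $T$ with these ranks form a smooth manifold $\mathcal S(v)$, because $M_+$ is smooth on the manifold of matrices of fixed inertia. Its tangent vectors at $v$ are

$$u=(\Delta_1+[\Omega,X],\ \Delta_2+[\Omega,Y]),$$

where $(\Delta_1,\Delta_2)\in\operatorname{span}\mathcal F(v)$, $\Omega$ is block diagonal and skew, and $[\Omega,X]=\Omega X-X\Omega$.

If $\xi=-(U,V)\in\hat N_T(v)$, then $v$ is a critical point of $-\langle\xi,\cdot\rangle$ on $\mathcal S(v)$. Differentiating twice along $e^{t\Omega}(X+t\Delta_1)e^{-t\Omega}$ and $e^{t\Omega}(Y+t\Delta_2)e^{-t\Omega}$ gives the Hessian

$$H_\xi(u)=\langle U,[\Omega,[\Omega,X]+2\Delta_1]\rangle+\langle V,[\Omega,[\Omega,Y]+2\Delta_2]\rangle.\tag{2.6}$$

Let $\iota(\xi,v)$ be the number of nonpositive eigenvalues of $H_\xi$ on the tangent space. Since $H_\xi$ vanishes on $\operatorname{span}\mathcal F(v)$, we have $\iota(\xi,v)\ge\dim\mathcal F(v)$.

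PROPOSITION 2.7. *For $T=D(\mathbb S_+)$,*

$$N^k(T)=\operatorname{cl}\{\xi:\ \xi\in\hat N_T(v)\text{ and }\iota(\xi,v)\le k\text{ for some }v\in T\}.$$

*Proof.* For $v=(X,Y)\in T$, let $\theta$ be the pair of orthogonal projectors onto $\ker X$ and $\ker Y$. Then $\langle\theta,\cdot\rangle\ge0$ on $T$, with equality exactly on $\mathcal F(v)$. In particular $-\theta\in\hat N_T(v)$.

A partitioned positive semidefinite matrix $M$ satisfies $2|M_{12}|^2+|M_{22}|^2\le2\operatorname{tr}M\operatorname{tr}M_{22}$. Hence, for some $\kappa$, we have $d(v',\operatorname{span}\mathcal F(v))^2\le\kappa\langle\theta,v'\rangle$ for all $v'\in T$ near $v$. Consequently

$$H_{-\theta}(u)\ge0,\quad\text{with equality only if }u\in\operatorname{span}\mathcal F(v).\tag{2.7}$$

To prove "$\subseteq$," take $\xi,v,W$ as in Proposition 2.6. By (2.2), $H_\xi(u)\ge0$ for tangent vectors $u\in\ker W$. No nonzero such $u$ lies in $\operatorname{span}\mathcal F(v)$. By (2.7), $H_{\xi-\epsilon\theta}$ is then positive definite on a subspace of codimension at most $k$. So $\iota(\xi-\epsilon\theta,v)\le k$, and we let $\epsilon\downarrow0$.

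To prove "$\supseteq$," let $\xi_0\in\hat N_T(v)$ with $\iota(\xi_0,v)\le k$. We show that $\xi:=\xi_0-\epsilon\theta$ is a rank-$k$ normal for every $\epsilon>0$. Note that $\langle\xi,v\rangle=0$, and that $\iota(\xi,v)\le k$ by (2.7).

*Step 1: the inequality on $\mathcal S(v)$.* Diagonalizing $H_\xi$, we find a linear map $W$ into $R^k$ such that $H_\xi(u)+2|Wu|^2>0$ for all nonzero tangent vectors $u$. Then $W$ is injective on $\operatorname{span}\mathcal F(v)$, and

$$\langle\xi,x\rangle\le|W(x-v)|^2\quad\text{for }x\in\mathcal S(v)\text{ near }v.$$

*Step 2: the inequality on $T$ near $v$.* Split $x\in T$ near $v$ spectrally as $x=x'+x''$, where $x''$ collects the eigenvalues of both matrices that tend to zero as $x\to v$. Then $x'\in\mathcal S(v)$, $x'\to v$, and $x''\to0$. The four matrices in $x'$ and $x''$ have mutually orthogonal ranges.

Every cluster point $u$ of $x''/|x''|$ is therefore a complementary pair with ranges in $\ker X\cap\ker Y$. Since $v+tu\in T$ for $t\ge0$, we have $\langle\xi_0,u\rangle\le0$. Also $\langle\theta,u\rangle\ge|u|=1$. Hence $\langle\xi,x''\rangle\le-\frac\epsilon2|x''|$ for $x$ near $v$. With $y:=Wv$, Step 1 gives

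$$\langle\xi,x\rangle\le2|Wx-y|^2+2|Wx''|^2-\tfrac\epsilon2|x''|\le2|Wx-y|^2\tag{2.8}$$

for all $x\in T$ in some neighborhood $O$ of $v$.

*Step 3: the inequality on all of $T$.* The maps $\langle\theta,\cdot\rangle$ and $W$ have no common zero in $T\setminus\{0\}$. So $|x|\le\kappa'(\langle\theta,x\rangle+|Wx|)$ on $T$ for some $\kappa'$. Moreover, $v$ is the only point $x\in T$ with $\langle\theta,x\rangle=0$ and $Wx=y$. By compactness there is $\beta>0$ such that the conditions $x\in T$, $\langle\theta,x\rangle\le\beta$, and $|Wx-y|\le\beta$ imply $x\in O$.

Using (2.8) when $|Wx-y|\le\beta$, and the bound on $|x|$ otherwise, we obtain $M>0$ with

$$\langle\xi,x\rangle\le M|Wx-y|^2\quad\text{whenever }x\in T,\ \langle\theta,x\rangle\le\beta.\tag{2.9}$$

Define $W'v':=Wv'-\beta^{-1}\langle\theta,v'\rangle y$. Given $v'\in T$, put $\gamma:=1+\langle\theta,v'\rangle/\beta\ge1$ and $x:=v'/\gamma$. Then $\langle\theta,x\rangle\le\beta$ and $W'v'-y=\gamma(Wx-y)$. By (2.9),

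$$\langle\xi,v'\rangle\le\gamma M|Wx-y|^2\le M|W'v'-y|^2.$$

Since $W'v=y$ and $\langle\xi,v\rangle=0$, the vector $\xi$ is a rank-$k$ normal. □

REMARK 2.1. For the orthant, $\iota(\xi,v)$ is the number of nonzero entries of $v$. Thus $N^k$ consists of the Mordukhovich normals that violate the S-stationarity signs in at most $k$ pairs, in line with [6].

PROPOSITION 2.8. *If $-(U,V)\in N^k(D(\mathbb S_+))$, then the blocks of $U$ and $V$ satisfy*

$$\sum_i\big[\tau(n_-(U_i))+\tau(n_-(V_i))\big]\le k.\tag{2.10}$$

*Conversely, let $r_i,s_i\ge0$ be integers with $r_i+s_i\le n_i$ and $\sum_i(\tau(r_i)+\tau(s_i))\le k$. Then some rank-$k$ normal $-(U,V)$ has $n_-(U_i)=s_i$ and $n_-(V_i)=r_i$ for all $i$.*

*Proof.* Let $\xi=-(U,V)\in\hat N_T(v)$. Adding to $X$ a positive semidefinite matrix with range in $\ker Y$ keeps the pair in $T$. So $U$ is positive semidefinite on $\ker Y$, and likewise $V$ on $\ker X$. Therefore

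$$n_-(U_i)\le\operatorname{rank}Y_i,\qquad n_-(V_i)\le\operatorname{rank}X_i.\tag{2.11}$$

The left side of (2.10) is thus at most $\dim\mathcal F(v)\le\iota(\xi,v)$. Since $n_-$ is lower semicontinuous, Proposition 2.7 gives (2.10).

For the converse it suffices to treat one block, as $\iota$ is additive over blocks. By symmetry let $r\ge s$. Let $J$ be an $r\times s$ matrix with orthonormal columns. Take $X=\operatorname{diag}(I_r,0,0)$, $Y=\operatorname{diag}(0,I_s,0)$, and

$$U=\begin{pmatrix}0&J&0\\J^\top&2I&0\\0&0&2I\end{pmatrix},\qquad V=\begin{pmatrix}-I&J&0\\J^\top&0&0\\0&0&2I\end{pmatrix}.$$

Schur complements give $n_-(U)=s$ and $n_-(V)=r$. By (2.5), $\xi:=-(U,V)\in\hat N_T(v)$. If $\Delta_1=\Delta_2=0$ and $\Omega_{++},\Omega_{--},\Omega_{00}$ vanish, then (2.6) becomes

$$2|\Omega_{+-}|^2+4|\Omega_{+0}|^2+4|\Omega_{0-}|^2+4\langle J,\Omega_{+0}\Omega_{0-}\rangle,$$

which is positive definite. These tangent vectors form a complement of $\operatorname{span}\mathcal F(v)$, so $\iota(\xi,v)=\tau(r)+\tau(s)$. By the proof of Proposition 2.7, $\xi-\epsilon\theta$ is a rank-$k$ normal. For small $\epsilon$ it has the required inertia, by lower semicontinuity and (2.11). □

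We use Clarke's calmness in its equivalent exact penalty form [3].

DEFINITION 2.9. *Let $\bar z$ be feasible for* (P) *and $F(\bar z)\in S\subseteq D$. The problem is calm at $\bar z$ relative to $S$ if there exists $\rho>0$ such that, for all $z$ near $\bar z$,*

$$f(z)+\rho\,d(h(z),\Theta)+\rho\,d(F(z),S)\ge f(\bar z).$$

Calmness relative to finitely many sets implies calmness relative to their union. At a local solution, calmness relative to $D$ holds whenever the constraints satisfy a local error bound.

## 3. Optimality conditions for (P).

Fix a feasible point $\bar z$ and write

$$\bar w=F(\bar z),\quad c=\nabla f(\bar z),\quad A=\nabla F(\bar z),\quad B=\nabla h(\bar z),\quad T=T_D(\bar w).$$

Let $T_\Theta$ and $N_\Theta$ be the tangent and normal cones to $\Theta$ at $h(\bar z)$. Let $\mathcal L$ be the largest subspace with $T+\mathcal L=T$, and let $\Pi$ be the projection onto $\operatorname{span}T$. A *multiplier* is a pair $(\zeta,\lambda)$ with

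$$c+B^\top\zeta+A^\top\lambda=0,\qquad\zeta\in N_\Theta,\qquad\lambda\perp\mathcal L.\tag{3.1}$$

The *defect* at $\bar z$ is

$$\delta:=\dim\{\Pi\lambda:\ B^\top\zeta+A^\top\lambda=0,\ \zeta\in\operatorname{span}N_\Theta,\ \lambda\perp\mathcal L\}.\tag{3.2}$$

As $(\zeta,\lambda)$ ranges over the multipliers, $\Pi\lambda$ stays in an affine space of dimension at most $\delta$.

A vector $e\in T_\Theta$ is *critical* if there are $d_j$ with $Ad_j\in T$, $Bd_j\to e$, and $\langle c,d_j\rangle\to0$. The vector $0$ is critical. So is $Bd$ for every linearized feasible direction $d$ with $\langle c,d\rangle=0$.

A set $T'\subseteq T$ is a *test set* if $T'+\mathcal L=T'$ and $M(T')=M(T)$ for every linear map $M:R^m\to R^{\delta+1}$ vanishing on $\mathcal L$. The cone $T$ is always a test set. If $T$ is the orthogonal sum of $\mathcal L$ and $D(C)$ with $C$ proper, then by Proposition 2.5 so is

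$$\mathcal L+\{v\in D(C):\dim\mathcal F(v)\le\delta+1\}.\tag{3.3}$$

Consider the following condition.

(Q) *There exist a test set $T'$ and a bounded set $\Lambda$ of multipliers such that, for each $v\in T'$, some $(\zeta,\lambda)\in\Lambda$ satisfies $\langle\lambda,v\rangle\le0$.*

PROPOSITION 3.1. *If* (P) *is calm at $\bar z$ relative to a set $S$ such that $T_S(\bar w)$ contains a test set, then* (Q) *holds. If* (Q) *holds, then it holds with $T'=T$.*

*Proof.* Let $T'\subseteq T_S(\bar w)$ be a test set and fix $v\in T'$. Take $d\in R^n$, $e\in T_\Theta$, and $u\in\mathcal L$. There are $t_j\downarrow0$ with $d(\bar w+t_j(v+u),S)=o(t_j)$. By convexity, also $d(h(\bar z)+t_je,\Theta)=o(t_j)$. Apply calmness at $\bar z+t_jd$, divide by $t_j$, and pass to the limit:

$$\langle c,d\rangle+\rho|Bd-e|+\rho|Ad-v-u|\ge0.$$

The left side is the maximum, over $|\zeta|\le\rho$ and $|\lambda|\le\rho$, of

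$$\langle c+B^\top\zeta+A^\top\lambda,d\rangle-\langle\zeta,e\rangle-\langle\lambda,u\rangle-\langle\lambda,v\rangle.$$

By the minimax theorem, a single pair $(\zeta,\lambda)$ in this compact set makes the expression nonnegative for all $(d,e,u)$. That pair satisfies (3.1) and $\langle\lambda,v\rangle\le0$.

For the second claim, the vectors $\Pi\lambda$ with $(\zeta,\lambda)\in\Lambda$ span a subspace of $\mathcal L^\perp$ of dimension at most $\delta+1$. So each $v\in T$ has a counterpart $v'\in T'$ with $\langle\lambda,v\rangle=\langle\lambda,v'\rangle$ for all $(\zeta,\lambda)\in\Lambda$. □

The multiplier in (Q) depends on the direction $v$. The main theorem describes what a single multiplier can achieve.

THEOREM 3.2. *Let $\bar z$ be a local solution of* (P) *with defect $\delta$. Suppose that* (P) *is calm at $\bar z$ relative to $D$, or relative to a subset whose tangent cone contains a test set, or merely that* (Q) *holds. Then for every critical vector $e$ there exist $\zeta$ and $\lambda$ such that*

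$$\begin{gathered}0=\nabla f(\bar z)+\nabla h(\bar z)^\top\zeta+\nabla F(\bar z)^\top\lambda,\\ \zeta\in N_\Theta,\qquad\langle\zeta,e\rangle=0,\qquad\lambda\in N_D^\delta(F(\bar z)).\end{gathered}\tag{3.4}$$

*Conversely, let $\bar z$ be feasible and satisfy* (Q), *as it does when some multiplier has $\lambda\in N_D^0(\bar w)$. Suppose that $f$ is pseudoconvex, $F$ is affine, and $\langle\zeta,h(\cdot)\rangle$ is convex for all $\zeta\in N_\Theta$. Then $\bar z$ minimizes $f$ over the feasible points $z$ with $F(z)-\bar w\in T$. If, moreover, $D$ is a cone and $\bar w=0$, then $\bar z$ is a global solution.*

*Proof.* By Proposition 3.1, (Q) holds with $T'=T$. The multipliers form a closed convex set, so we may take $\Lambda$ compact and convex. Then $P:=\{\Pi\lambda:(\zeta,\lambda)\in\Lambda\}$ is nonempty, compact, and convex, has dimension at most $\delta$, and satisfies (2.4).

Let $d_j$ be a sequence associated with $e$, and put $v_j:=Ad_j\in T$. For every $(\zeta,\lambda)\in\Lambda$, (3.1) gives

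$$\langle\Pi\lambda,v_j\rangle=-\langle c,d_j\rangle-\langle\zeta,Bd_j\rangle\to-\langle\zeta,e\rangle\ge0.$$

Proposition 2.4 yields $(\zeta,\lambda)\in\Lambda$ with $\Pi\lambda\in N^\delta(T)$ and $\langle\zeta,e\rangle=0$. Since $\lambda-\Pi\lambda\in T^\perp$, we obtain (3.4).

For the converse, let $z$ be feasible with $v:=F(z)-\bar w=A(z-\bar z)\in T$. By Proposition 3.1, some multiplier has $\langle\lambda,v\rangle\le0$. By convexity,

$$\langle\zeta,B(z-\bar z)\rangle\le\langle\zeta,h(z)-h(\bar z)\rangle\le0.$$

Hence $\langle c,z-\bar z\rangle\ge0$, and pseudoconvexity gives $f(z)\ge f(\bar z)$. If $D$ is a cone and $\bar w=0$, then $T=D$. □

REMARK 3.1. To recover the necessary and the sufficient part of [19, Theorem 3.2], use the notation of that paper and take

$$h=(L,g),\quad\Theta=\{0\}\times R^d_-,\quad F=(u,-\psi),\quad D=D(R^q_+),\quad\lambda=(\gamma,\eta).$$

The condition $\lambda\perp\mathcal L$ reads $\gamma_L=0$, $\eta_{I_+}=0$, and then $\Pi\lambda=(\gamma_{I_0},\eta_{I_0})$. Ye's independence assumption therefore implies $\delta=0$. In this case (3.3) consists of the tangent directions with at most one nonzero biactive coordinate, and any two complementary pieces cover them. The conclusion $\lambda\in N^0_D$ gives $\gamma_{I_0}\le0$ and $\eta_{I_0}\le0$. The feasible points with $F(z)-\bar w\in T$ form the union of the pieces through $\bar z$.

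We next show that the cone in (3.4) cannot be reduced for any $D$.

THEOREM 3.3. *Let $D$ be closed, $\bar w\in D$, and let $\xi$ be a rank-$k$ normal of $T_D(\bar w)$. There exist a problem* (P) *with this set $D$, a local solution $\bar z$ with $F(\bar z)=\bar w$, and a critical vector $e$ such that the problem is calm relative to $D$, the defect is at most $k$, and every multiplier with $\langle\zeta,e\rangle=0$ has $\lambda=\xi$.*

*Consequently, $N^k_D(\bar w)$ is the smallest closed set in which $\lambda$ can be required to lie in* (3.4), *for all calm problems of defect at most $k$ and all critical vectors.*

*Proof.* Take $W,y,v_j$ from (2.1). Replace $v$ by $tv$ there, divide by $t$, and take the infimum over $t>0$. This gives

$$\sigma(v):=2|y||Wv|-\langle\xi+2W^\top y,v\rangle\ge0\quad\forall v\in T.$$

Since $\sigma$ is continuous and positively homogeneous, the nondecreasing function

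$$\kappa_0(t):=\sup\{-\sigma(w-\bar w):w\in D,\ |w-\bar w|\le t\}$$

is $o(t)$ as $t\downarrow0$. As in the proof of [15, Theorem 6.11], put $\kappa_{i+1}(t):=t^{-1}\int_t^{2t}\kappa_i$, $\kappa_{i+1}(0):=0$, and $\omega(w):=\kappa_2(|w-\bar w|)$. Then $\omega$ is $C^1$, it vanishes at $\bar w$ together with its gradient, and $\sigma(w-\bar w)+\omega(w)\ge0$ on $D$.

In the variables $z=(s,w)$, with $\bar z=(0,\bar w)$, consider

$$\begin{array}{ll}\min&s-\langle\xi+2W^\top y,w-\bar w\rangle+\omega(w)\\ \text{s.t.}&(s,W(w-\bar w))\in\Theta:=\{(s,x):s\ge2|y||x|\},\qquad w\in D.\end{array}\tag{3.5}$$

The objective equals

$$\big[s-2|y||W(w-\bar w)|\big]+\big[\sigma(w-\bar w)+\omega(w)\big].$$

The first bracket is a Lipschitz function of $h(z)$ that is nonnegative on $\Theta$. The second is a locally Lipschitz function of $w$ that is nonnegative on $D$. Hence $\bar z$ is a solution and the problem is calm. In (3.2), $\lambda$ lies in the range of $W^\top$, so $\delta\le k$.

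Every multiplier has the form

$$\zeta=(-1,p),\qquad|p|\le2|y|,\qquad\lambda=\xi+W^\top(2y-p).$$

The directions $d_j=(2|y|^2,v_j)$ show that $e=(2|y|^2,y)$ is critical. Finally, $\langle\zeta,e\rangle=0$ and $|p|\le2|y|$ force $p=2y$, and so $\lambda=\xi$. The last assertion follows from Theorem 3.2 by taking closures. □

Theorem 3.3 uses the freedom to prescribe $e$. We do not claim minimality for the weaker statement with $e=0$ only.

The two theorems also give a chain rule, in which the rank increases by the defect. The case $k=\delta=0$ contains the regular normal cone rule of [8].

COROLLARY 3.4. *Let $\Gamma=F^{-1}(D)$ and $\bar z\in\Gamma$, and suppose that $d(z,\Gamma)\le\kappa\,d(F(z),D)$ near $\bar z$. Put $\delta=\dim\Pi(\ker A^\top\cap\mathcal L^\perp)$. Then every rank-$k$ normal $\xi$ of $T_\Gamma(\bar z)$ belongs to $A^\top N_D^{k+\delta}(\bar w)$.*

*Proof.* Form (3.5) for $\Gamma$ and $\xi$, and rewrite its last constraint as $F(w)\in D$. The error bound preserves calmness. The vector $e$ remains critical because $AT_\Gamma(\bar z)\subseteq T$. In (3.2) we now have $A^\top\lambda\in\operatorname{range}W^\top$, so the defect is at most $k+\delta$. Theorem 3.2 gives a multiplier with $\lambda\in N_D^{k+\delta}(\bar w)$ and $p=2y$, and then $A^\top\lambda=\xi$. □

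For semidefinite complementarity, Theorem 3.2 has the following explicit consequence.

COROLLARY 3.5. *Let $D=D(\mathbb S_+)$, $F=(F_1,F_2)$, and $\bar w=(\bar X,\bar Y)$, and partition matrices at $\bar w$ as in* (2.5). *Under the assumptions of the first part of Theorem* 3.2, *for every critical vector $e$ there exist $\zeta\in N_\Theta\cap e^\perp$ and $U,V\in\mathbb S$ such that*

$$\nabla f(\bar z)+\nabla h(\bar z)^\top\zeta=\nabla F_1(\bar z)^\top U+\nabla F_2(\bar z)^\top V,$$

$$U_{++}=0,\quad U_{+0}=0,\quad V_{--}=0,\quad V_{0-}=0,\quad\bar X_{++}U_{+-}=V_{+-}\bar Y_{--},\tag{3.6}$$

$$\sum_i\big[\tau(n_-((U_i)_{00}))+\tau(n_-((V_i)_{00}))\big]\le\delta.\tag{3.7}$$

*The bound is exact. Choose any numbers of negative eigenvalues that satisfy* (3.7) *and whose sum in each block is at most the size of its biactive part. Then these numbers are forced, for some critical vector, in some calm problem of defect at most $\delta$.*

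*Proof.* By (2.5), $T$ is the orthogonal sum of $\mathcal L$ and the complementarity set of the $00$ blocks. Condition (3.6) says that $\lambda=-(U,V)\perp\mathcal L$. Apply Theorem 3.2 with Propositions 2.3(b) and 2.8. Exactness follows from the same propositions and Theorem 3.3. □

EXAMPLE 3.1. Let $\mathcal A$ be a linear map of rank $k$ on the symmetric $n\times n$ matrices, and consider

$$\min\ -\operatorname{tr}Y\quad\text{s.t.}\quad\mathcal A(X-Y)=0,\quad0\preceq X\perp Y\succeq0$$

at the origin. The constraints satisfy an error bound: take the nearest complementary pair, project its difference onto $\ker\mathcal A$, and split the result into positive and negative parts. The defect is $k$, and the multipliers are given by $U=\mathcal A^\top\zeta$, $V=-I-U$. All of them satisfy $n_-(U)+n_-(V)\ge n$.

For $(U,V)=(0,-I)$, the vector $\lambda$ is a regular normal to $T$ at $(I,0)$. So, for every $\mathcal A$, the origin is M-stationary and satisfies the linearized M-stationarity condition of [7].

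First let $\mathcal A$ extract the diagonal, with $n\ge3$. Then $\delta=n$, and each of the pieces $Y=0$ and $X=0$ has a KKT multiplier. The multiplier $(0,-I)$ has only $\delta$ negative eigenvalues, so the count valid for the orthant would not exclude it. However, $\tau(p)+\tau(r)>n$ whenever $p+r\ge n\ge3$. No multiplier satisfies (3.7), and Corollary 3.5 shows that the origin is not a local solution.

Now let $\mathcal A$ be the identity. The origin is then the only feasible point, $\delta=\tau(n)$, and every multiplier has at least $n\ge\sqrt\delta$ negative eigenvalues. Thus the order $\sqrt\delta$ cannot be improved even for $e=0$.

As an application, consider the bilevel program

$$\text{(BLSP)}\qquad\min\ f(x,X)\quad\text{s.t.}\quad x\in\Theta,\quad X=\operatorname*{argmin}_{X'\succeq0}\ \tfrac12\langle X',\mathcal QX'\rangle+\langle\mathcal Rx+X_0,X'\rangle.$$

Here $f$ is $C^1$, $\Theta$ is a polyhedron, $\mathcal Q$ is a self-adjoint positive definite operator on the symmetric matrices, and $\mathcal R$ is a linear map onto that space. Put $Y(x,X):=\mathcal QX+\mathcal Rx+X_0$.

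COROLLARY 3.6. *Let $(\bar x,\bar X)$ be a local solution of* (BLSP) *at which $k$ of the constraints defining $\Theta$ are active, and let $\bar Y=Y(\bar x,\bar X)$. Then there exist $\zeta\in N_\Theta$ and symmetric matrices $U,V$ satisfying* (3.6) *and*

$$\nabla_xf(\bar x,\bar X)+\zeta=\mathcal R^\top V,\qquad\nabla_Xf(\bar x,\bar X)=U+\mathcal QV,$$

$$\tau(n_-(U_{00}))+\tau(n_-(V_{00}))\le k.$$

*Proof.* The lower level problem is equivalent to $F(x,X):=(X,Y(x,X))\in D(\mathbb S_+)$. We first verify an error bound. Given $(x,X)$, let $x'\in\Theta$ be nearest to $x$, and let $(X_1,Y_1)\in D(\mathbb S_+)$ be nearest to $F(x,X)$. Let $X'$ solve the lower level problem at $x'$. Complementarity gives $\langle X_1-X',Y_1-Y(x',X')\rangle\le0$, and hence

$$\langle X_1-X',\mathcal Q(X_1-X')\rangle\le\langle X_1-X',Y(x',X_1)-Y_1\rangle.$$

So $|X_1-X'|$, and with it $|X-X'|$, is at most a constant times $|x-x'|+|F(x,X)-(X_1,Y_1)|$. The problem is therefore calm.

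The equation in (3.2) reads $\zeta+\mathcal R^\top\lambda_2=0$, $\lambda_1+\mathcal Q\lambda_2=0$. Since $\mathcal R^\top$ is injective, $\zeta$ determines $\lambda$, and $\delta\le\dim\operatorname{span}N_\Theta\le k$. Apply Corollary 3.5 with $e=0$. □

## REFERENCES

[1] A. I. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete Comput. Geom., 13 (1995), pp. 189–202.

[2] M. Benko and H. Gfrerer, *On estimating the regular normal cone to constraint systems and stationarity conditions*, Optimization, 66 (2017), pp. 61–92.

[3] J. V. Burke, *Calmness and exact penalization*, SIAM J. Control Optim., 29 (1991), pp. 493–497.

[4] C. Ding, D. Sun, and J. J. Ye, *First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints*, Math. Program., 147 (2014), pp. 539–579.

[5] M. L. Flegel and C. Kanzow, *On the Guignard constraint qualification for mathematical programs with equilibrium constraints*, Optimization, 54 (2005), pp. 517–534.

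[6] H. Gfrerer, *Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints*, SIAM J. Optim., 24 (2014), pp. 898–931.

[7] H. Gfrerer, *Linearized M-stationarity conditions for general optimization problems*, Set-Valued Var. Anal., 27 (2019), pp. 819–840.

[8] H. Gfrerer and J. V. Outrata, *On computation of generalized derivatives of the normal-cone mapping and their applications*, Math. Oper. Res., 41 (2016), pp. 1535–1556.

[9] F. Harder, *A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints*, arXiv:2011.04474, 2020.

[10] F. Harder, *New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints*, arXiv:2109.01623, 2021.

[11] W. Hou, Y. Peng, and C. Ding, *An inexact augmented Lagrangian method for semidefinite complementarity optimization with applications*, arXiv:2611.14885, 2026.

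[12] J.-S. Pang and M. Fukushima, *Complementarity constraint qualifications and simplified B-stationarity conditions for mathematical programs with equilibrium constraints*, Comput. Optim. Appl., 13 (1999), pp. 111–136.

[13] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23 (1998), pp. 339–358.

[14] R. T. Rockafellar, *Proximal subgradients, marginal values, and augmented Lagrangians in nonconvex optimization*, Math. Oper. Res., 6 (1981), pp. 424–436.

[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[16] D. Sun and J. Sun, *Semismooth matrix-valued functions*, Math. Oper. Res., 27 (2002), pp. 150–169.

[17] G. Wachsmuth, *Strong stationarity for optimization problems with complementarity constraints in absence of polyhedricity*, Set-Valued Var. Anal., 25 (2017), pp. 133–175.

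[18] K. Wang and L. T. Biegler, *Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints*, arXiv:2603.23389, 2026.

[19] J. J. Ye, *Optimality conditions for optimization problems with complementarity constraints*, SIAM J. Optim., 9 (1999), pp. 374–387.

[20] J. J. Ye and X. Y. Ye, *Necessary optimality conditions for optimization problems with variational inequality constraints*, Math. Oper. Res., 22 (1997), pp. 977–997.

[21] J. J. Ye and J. Zhou, *First-order optimality conditions for mathematical programs with second-order cone complementarity constraints*, SIAM J. Optim., 26 (2016), pp. 2820–2846.
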